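\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Po}{\mathcal{P}^{\circ}}
\newcommand{\Ps}{\mathcal{P}^{*}}
\newcommand{\uc}{\underline{c}}

\begin{document}
\title{A Square-Root Law for Conformal Distributed Remote Inference Under Reliability and Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the worst-case false positive rate (FPR) of distributed multi-label inference under long-term constraints on the false negative rate (FNR) and on the communication load. Zhu et al.\ bound the FPR by a multiple of a best-sensor FPR that their protocol itself influences, plus a non-vanishing term. We compete instead with the FPR $p$ of the best of $K$ sensors running online conformal risk control on its own. A deterministic protocol is given that meets both constraints without slack, at every horizon and on every data sequence. Without knowing $p$, it attains a long-term FPR of at most $2\sqrt p$ when all sensors can transmit, and of about $2\sqrt{Kp/C}$ when the channel supports $C$ sensors. A converse for deterministic polling protocols shows that the resulting closed-form curve, capped at the FPR of blind guessing, is the exact minimax FPR in the limit of large $C$, many labels, and small calibration step size. With randomized scheduling, the constraints still hold surely, and the expected long-term FPR is at most $p$.
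\end{abstract}

\section{Introduction}
A server that fuses decisions from remote sensors must balance missed targets, false alarms, and bandwidth. Online conformal risk control (CRC) \cite{gibbs,feldman} can limit misses and bandwidth without any statistical model of the data. This paper asks how many false alarms must be accepted in return.

\subsection{Distributed Remote Inference}
We adopt the model of Zhu et al.\ \cite{zhu}. Each of $K$ sensors thresholds a vector of scores to obtain a binary mask, as in image segmentation, and a server merges the masks by weighted voting. The false positive rate (FPR) is to be minimized under long-term constraints on the false negative rate (FNR) and on the communication load.

The protocol of \cite{zhu}, communication-constrained distributed CRC (CD-CRC), meets both constraints up to $O(1/T)$ after $T$ steps. Its FPR guarantee \cite[Theorem~4]{zhu} has three limitations. It contains a multiplicative factor and an additive term that depend on hyperparameters and persist over time. No converse accompanies it. Finally, its benchmark is the best local FPR \emph{at the thresholds chosen by the protocol}, which is large whenever the protocol silences good sensors. We show that CD-CRC can do no better than blind guessing on a sequence for which every sensor separates the two classes perfectly.

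\subsection{Competing With Self-Calibrated Sensors}
We use a benchmark that the protocol cannot influence: the FPR $p$ of the best sensor when it runs online CRC by itself. The price of competing with it deterministically can be anticipated as follows. A vote with threshold $\theta$ may multiply the FPR by $1/\theta$ and the FNR by $1/(1-\theta)$. The second factor is cancelled by declaring all labels relevant during a fraction $\theta$ of the time. The resulting FPR is $\theta+p/\theta$, whose minimum is $2\sqrt p$. We realize this trade-off online, extend it to limited capacity, and prove that more elaborate deterministic processing at the server cannot improve it.

\subsection{Related Work}
\textit{Conformal aggregation:} CD-CRC builds on the work of Gasparin and Ramdas \cite{gasparin}. For separately calibrated inputs, their majority vote has asymptotically at most twice the size of the best input, with miscoverage $2\alpha$ in place of the target $\alpha$, under a negative dependence assumption. Their centralized variant restores the level $\alpha$, but the inputs then depend on the aggregate. Here the level $\alpha$ is kept for separately calibrated inputs, with no assumption on the data.

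\textit{Efficiency under long-term constraints:} One cannot in general attain vanishing regret against the best fixed decision that is feasible only on average over the whole horizon \cite{mannor}. Srinivas \cite{srinivas} quantifies this obstruction for prediction intervals. Gollapudi et al.\ \cite{gollapudi} combine worst-case validity with efficiency for i.i.d.\ data. Yeh et al.\ \cite{yeh} obtain sublinear regret for convex costs against fixed decisions that exceed the risk level in $o(T)$ steps. Our comparators vary over time and may exceed the risk level in a constant fraction of the steps. They are nearly feasible on every time window, which relates them to the benchmarks of Liakopoulos et al.\ \cite{liakopoulos}.

\textit{Prediction with expert advice:} Weighted voting is due to Littlestone and Warmuth \cite{lw}, and trade-offs between the two error types in online classification were studied in \cite{helmbold,bernstein}. Randomized prediction with a limited number of queried experts is treated in \cite{seldin}. Our weights follow the specialists idea of \cite{freund}, and our global threshold is set in the spirit of approachability \cite{blackwell}. The converse uses virtual queues \cite{neely} on the side of the adversary. The randomized variant adapts the low-switching idea of Geulen et al.\ \cite{geulen}.

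\subsection{Contributions and Organization}
The contributions are as follows.
\begin{itemize}
\item We introduce scheduled distributed CRC (SD-CRC), a deterministic protocol that satisfies both constraints exactly at every horizon (Theorems~\ref{th:fnr} and~\ref{th:load}).
\item We bound its FPR by an explicit function of the self-calibrated benchmark (Theorem~\ref{th:fpr}). SD-CRC also improves the long-term FPR bound of \cite{zhu} in terms of the benchmark used there (Corollary~\ref{cor:old}).
\item We show that randomization removes both the multiplicative factor and the persistent additive term, in expectation (Theorem~\ref{th:single}).
\item We prove a converse that identifies the deterministic minimax FPR up to explicit error terms (Theorem~\ref{th:conv} and Corollary~\ref{cor:minimax}).
\end{itemize}
These results use one piece of feedback that CD-CRC does not, namely each sensor's own FNR.

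Sec.~\ref{sec:model} states the problem, and Sec.~\ref{sec:cd} reviews CD-CRC. SD-CRC is described in Sec.~\ref{sec:sd} and analyzed in Sec.~\ref{sec:theory}. Sec.~\ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{System Model and Problem Definition}\label{sec:model}
\subsection{Setting}
There are $K\ge2$ sensors and $L$ labels. At time $t$, sensor $k$ holds scores $S_k^t\in[0,1]^L$, and the ground truth is a non-constant vector $Y^t\in\{0,1\}^L$. The sequence of scores and labels is arbitrary. Given local thresholds $\lambda_k^t$, a probability vector $\beta^t$, and a global threshold $\theta^t$, the local and global masks are, entry by entry,
\begin{align}\label{eq:masks}
U_k^t=\mathds{1}\{S_k^t\ge\lambda_k^t\},\qquad
V^t=\mathds{1}\Big\{\sum_{k}\beta_k^tU_k^t\ge\theta^t\Big\}.
\end{align}
Sending $U_k^t$ costs $B_k^t\in[0,1]$. This cost is an arbitrary function of the mask, except that the all-one mask is free. A sensor with $\lambda_k^t\le0$ is therefore silent. The global FNR and FPR are
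\begin{align}
N^t=\frac{\sum_lY_l^t(1-V_l^t)}{\sum_lY_l^t},\qquad
P^t=\frac{\sum_l(1-Y_l^t)V_l^t}{\sum_l(1-Y_l^t)},
\end{align}
and the local rates $N_k^t$ and $P_k^t$ are defined in the same way from $U_k^t$. We write $(x)_+=\max\{x,0\}$.

\subsection{Design Problem}
\subsubsection{Objective and constraints}
For $\alpha\in(0,1)$ and $C\in(0,K]$, the goal is to keep $F_T=\frac1T\sum_{t=1}^TP^t$ small subject to
\begin{align}\label{eq:cons}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^TN^t\le\alpha,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{k=1}^KB_k^t\le C.
\end{align}
\emph{Blind guessing} outputs the all-zero mask when $\lfloor\alpha t\rfloor>\lfloor\alpha(t-1)\rfloor$ and the all-one mask otherwise. It satisfies \eqref{eq:cons} without communication, and $F_T\to1-\alpha$.

\subsubsection{Self-calibrated benchmark}
Fix a step size $\gamma>0$ and a per-sensor load target $b\in[C/K,\min\{1,C\}]$. Hats denote the quantities obtained when sensor $k$ operates alone. It keeps two debts, both initially zero, and sets its threshold as
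\begin{align}\label{eq:self}
Q_k^{t+1}=(Q_k^t+\hat N_k^t-\alpha)_+,\quad
\tilde Q_k^{t+1}=(\tilde Q_k^t+\hat B_k^t-b)_+,\quad
\hat\lambda_k^t=1-\gamma\max\{Q_k^t,\tilde Q_k^t\}.
\end{align}
The default $b=\min\{1,C\}$ describes a sensor that has the whole channel to itself, while $b=C/K$ describes an equal share. For $b=1$ the second debt vanishes, and \eqref{eq:self} is the online CRC rule $\hat\lambda_k^{t+1}=\min\{1,\hat\lambda_k^t-\gamma(\hat N_k^t-\alpha)\}$.

When either debt is at least $1/\gamma$, the mask is all-one and neither debt grows. Both debts thus lie in $[0,D]$ with $D=1+1/\gamma$. Telescoping \eqref{eq:self} shows that, on every time interval $\mathcal I$,
\begin{align}\label{eq:window}
\sum_{t\in\mathcal I}(\hat N_k^t-\alpha)\le D,\qquad
\sum_{t\in\mathcal I}(\hat B_k^t-b)\le D.
\end{align}
Each sensor operating alone is hence feasible for \eqref{eq:cons}. Our benchmark is
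\begin{align}
\Po_T=\min_k\frac1T\sum_{t=1}^T\hat P_k^t .
\end{align}
The channel supports $M=C/b\in[1,K]$ such sensors, that is, a fraction $c=M/K$ of the network.

\subsubsection{Feedback}
After each decision, every sensor learns $\hat N_k^t$, whether or not it has transmitted. The server learns $P^t$ and the local FPRs of the sensors that transmitted. Revealing $Y^t$ to all parties suffices. As in \cite{zhu}, feedback and control messages are not counted in the load.

\section{Communication-Constrained Distributed Conformal Risk Control}\label{sec:cd}
\subsection{Updates}
CD-CRC \cite{zhu} starts from $\lambda_k^1=\theta^1=0$ and uniform weights, and allocates the capacity $C_k^t=\beta_k^tC$ to sensor $k$. It applies $\theta^{t+1}=\theta^t-\mu(N^t-\alpha)$, with $\mu>0$, and $\lambda_k^{t+1}=\lambda_k^t-\gamma\Delta\lambda_k^t$, where
\begin{align}
\Delta\lambda_k^t=\begin{cases}
B_k^t-C_k^t&\text{if }B_k^t>C_k^t,\\
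\max\{N^t-\alpha,B_k^t-C_k^t\}&\text{if }B_k^t\le C_k^t,\ \lambda_k^t\ge-\gamma,\\
0&\text{otherwise.}\end{cases}
\end{align}
The weights are exponential weights computed from the local FPRs.

\subsection{Theoretical Guarantees}
Let $\Ps_T=\min_k\frac1T\sum_{t\le T}P_k^t$. For a hyperparameter $\delta>\mu(1-\alpha)$, \cite[Theorem~4]{zhu} states that
\begin{align}\label{eq:old}
F_T\le\frac{\Ps_T}{\delta-\mu(1-\alpha)}+\frac1T\sum_{t=1}^T\frac{\delta}{\theta^t+\delta}+\sigma,
\end{align}
where $\sigma\ge0$ is a learning error and $-\delta<\theta^t\le1+\mu\alpha$ \cite[Appendix~E]{zhu}.

\begin{proposition}\label{prop:cd}
(i) The right-hand side of \eqref{eq:old} is at least $\min\{1-\alpha,\,2\sqrt{\Ps_T}-\Ps_T\}$.

(ii) Let $C\ge1$ and $b=1$, and suppose that $\rho=\frac{\gamma}{\mu}\min\{1,\frac{C}{K\alpha}\}$ satisfies $\rho(1+\mu\alpha)\le1/2$. Then there is a sequence with $\Po_T=0$ for all $T$ on which CD-CRC has $F_T\to1-\alpha$.
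\end{proposition}
\textit{Proof:} See Appendix~\ref{ap:cd}.

For fixed hyperparameters and capacity, the condition in (ii) holds for all large $K$. With the values $\gamma=\mu=0.2$, $\alpha=0.15$, and $C=1$ used in \cite{zhu}, it holds for $K\ge14$.

\section{Scheduled Distributed Conformal Risk Control}\label{sec:sd}
SD-CRC divides time into frames. Frame $j$ consists of the $2j-1$ steps $(j-1)^2<t\le j^2$. It begins with \emph{idle} steps, in which all sensors are silent and $V^t$ is all-one. In the remaining \emph{active} steps, a fixed set $\A_j$ of sensors is polled, and their masks are merged by \eqref{eq:masks} with a fixed threshold $\theta_j$. We write $\A^t=\A_j$ in active steps and $\A^t=\emptyset$ in idle steps.

\subsection{Local Threshold Update}
Every sensor runs \eqref{eq:self} at all times. It uses $\lambda_k^t=\hat\lambda_k^t$ if $k\in\A^t$, and $\lambda_k^t=0$ otherwise. Hence $P_k^t\ge\hat P_k^t$, and $\Po_T\le\Ps_T$. Any bound that is increasing in $\Po_T$ therefore also holds with $\Ps_T$.

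\subsection{Global Threshold Update}
For $c\in(0,1]$, $p\ge0$, and $f\in[0,1]$, define
\begin{align}\label{eq:defs}
v_c(\theta)=\theta\min\Big\{1,\frac{c}{1-\theta}\Big\},\quad
\Phi_c(p)=\inf_{0<\theta<1}\Big\{\theta+\frac{p}{v_c(\theta)}\Big\},\quad
\psi_c(f)=\max_{0\le\theta<1}v_c(\theta)(f-\theta).
\end{align}
The minimum in $v_c$ is the fraction of the sensors that can be polled when a fraction $\theta$ of the time is idle. Directly from the definitions,
\begin{align}\label{eq:equiv}
f\le\Phi_c(p)\iff\psi_c(f)\le p .
\end{align}

\begin{lemma}\label{lem:psi}
(i) For $p\in[0,1]$,
\begin{align}\label{eq:Phi}
\Phi_c(p)=\begin{cases}
2\sqrt{p/c}-p/c&\text{if }p\le c(1-c)^2,\\
1-c+p/(1-c)&\text{if }c(1-c)^2<p<(1-c)^2,\\
2\sqrt p&\text{if }p\ge(1-c)^2.\end{cases}
\end{align}
The maximum in \eqref{eq:defs} is attained at $\vartheta_c(f)\in[f/2,1)$, where
\begin{align}\label{eq:psi}
\big(\vartheta_c(f),\psi_c(f)\big)=\begin{cases}
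\big(1-\sqrt{1-f},\ c(1-\sqrt{1-f})^2\big)&\text{if }f\le1-c^2,\\
\big(1-c,\ (1-c)(f-1+c)\big)&\text{if }1-c^2<f<2(1-c),\\
\big(f/2,\ f^2/4\big)&\text{if }f\ge2(1-c).\end{cases}
\end{align}
(ii) The function $\psi_c$ is convex, and its derivative $\psi_c'(f)=v_c(\vartheta_c(f))$ is $1/(2c^2)$-Lipschitz.

(iii) For every $f$, there is $a\in[0,1]$ such that $p=\psi_c(f)$ satisfies
\begin{align}\label{eq:dual}
r+\frac pr\Big(1-a+\frac{a(1-r)}{c}\Big)\ge f\qquad\text{for all }r\in(0,1).
\end{align}
\end{lemma}
\textit{Proof:} See Appendix~\ref{ap:psi}.

Only an integer number of sensors can be polled. To account for this, let
\begin{align}
\uc=1\ \text{ if }M=K,\qquad \uc=c\,\frac{\lfloor M\rfloor}{\lfloor M\rfloor+1}\ \text{ otherwise.}
\end{align}
The threshold of frame $j$ is computed from the FPR incurred so far, with $F_0=0$, as
\begin{align}\label{eq:theta}
\theta_j=\vartheta_{\uc}\big(F_{(j-1)^2}\big).
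\end{align}
For $M=K$, this is half of the running FPR. The numbers of idle steps and of polled sensors are
\begin{align}\label{eq:hn}
h_j=\min\big\{2j-1,\lceil\theta_j(2j-1)\rceil+H\big\},\qquad
n_j=\min\Big\{K,\Big\lfloor\frac{M}{1-\theta_j}\Big\rfloor\Big\},
\end{align}
where $H_0=\lceil D/\min\{\alpha,b\}\rceil$ and $H=\lceil H_0(1+2\sqrt{\ln K})\rceil$.

\subsection{Schedule and Combining Weights Update}
Let $\bar P^t=\sum_{k\in\A^t}\beta_k^t\hat P_k^t$. For each sensor, the server accumulates the weighted FPR and the sensor's own FPR over the steps in which that sensor was polled:
\begin{align}\label{eq:EG}
E_k^t=\sum_{\tau<t:\,k\in\A^\tau}\bar P^\tau,\qquad
G_k^t=\sum_{\tau<t:\,k\in\A^\tau}\hat P_k^\tau .
\end{align}
The set $\A_j$ consists of the $n_j$ sensors with the smallest $E_k^t$ at the start of frame $j$, with ties broken by index. In this way every sensor is present for nearly the same share of the false alarms, however these are placed in time. In active steps, sensors outside $\A_j$ have zero weight, and
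\begin{align}\label{eq:beta}
\beta_k^t=\frac{\exp\{\eta_j(E_k^t-G_k^t)\}}{\sum_{k'\in\A_j}\exp\{\eta_j(E_{k'}^t-G_{k'}^t)\}}\quad\text{for }k\in\A_j,\qquad \eta_j=\frac{\sqrt{\ln K}}{j}.
\end{align}

\subsection{Summary of SD-CRC}
At the start of frame $j$, the server computes $\theta_j$, $h_j$, and $\A_j$ from \eqref{eq:theta}--\eqref{eq:EG}. It idles for $h_j$ steps. For the rest of the frame, it merges the masks of the sensors in $\A_j$ using the weights \eqref{eq:beta} and the threshold $\theta_j$. Neither the horizon nor the benchmark needs to be known.

\section{Theoretical Analysis}\label{sec:theory}
The upper bounds in this section hold for every data sequence and every $T\ge1$. We write $J=\lceil\sqrt T\rceil$ for the number of frames started by time $T$.

\subsection{Long-term FNR Constraint}
\begin{theorem}\label{th:fnr}
SD-CRC satisfies $\frac1T\sum_{t=1}^TN^t\le\alpha$.
\end{theorem}
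\textit{Proof:} See Appendix~\ref{ap:cons}.

\subsection{Long-term Communication Constraint}
\begin{theorem}\label{th:load}
SD-CRC satisfies $\frac1T\sum_{t=1}^T\sum_{k=1}^KB_k^t\le C$ and $\frac1T\sum_{t=1}^T|\A^t|\le M$.
\end{theorem}
\textit{Proof:} See Appendix~\ref{ap:cons}.

The $O(1/T)$ excess terms of \cite[Theorems~2 and~3]{zhu} are thus absent.

\subsection{Long-term FPR Objective}
The following lemma describes the joint effect of the schedule and of the weights.
\begin{lemma}\label{lem:sched}
For every sensor $k$,
\begin{align}
\frac1K\sum_{t=1}^T|\A^t|\,\bar P^t\le G_k^{T+1}+2J\big(1+\sqrt{\ln K}\big).
\end{align}
\end{lemma}
\textit{Proof:} See Appendix~\ref{ap:sched}.

\begin{theorem}\label{th:fpr}
SD-CRC satisfies
\begin{align}\label{eq:main}
F_T\le\Phi_{\uc}\big(\Po_T+\epsilon_T\big),\qquad
\epsilon_T=\frac JT\Big(H+5+2\sqrt{\ln K}+\frac1{\uc^2}\Big)=O\big(T^{-1/2}\big).
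\end{align}
In particular, $F_T\le2\sqrt{\Po_T+\epsilon_T}$ when $M=K$.
\end{theorem}
\textit{Proof:} See Appendix~\ref{ap:fpr}.

By \eqref{eq:defs}, the bound $F_T\le\theta+(\Po_T+\epsilon_T)/v_{\uc}(\theta)$ holds for all $\theta\in(0,1)$ at once. The balance between multiplicative and additive errors, which in \eqref{eq:old} is set in advance through $\delta$, is thus optimized in hindsight. On the sequence of Proposition~\ref{prop:cd}(ii), SD-CRC has $F_T\to0$. For the benchmark of \cite{zhu}, a smaller constant holds.

\begin{corollary}\label{cor:old}
For any $C\in(0,K]$, SD-CRC with $b=C/K$ satisfies $F_T\le\sqrt{2\Ps_T+4\epsilon_T}$.
\end{corollary}
\textit{Proof:} See Appendix~\ref{ap:fpr}.

We have $\sqrt{2p}<2\sqrt p-p$ for $0<p<(2-\sqrt2)^2$, and $2\sqrt p-p>0.82$ for all larger $p\le1$. By Proposition~\ref{prop:cd}(i), the limiting bound $\sqrt{2\Ps_T}$ is therefore strictly smaller than \eqref{eq:old}, at equal values of $\Ps_T$, whenever \eqref{eq:old} is below $\min\{1-\alpha,0.82\}$. This is true for every choice of $\delta$ and $\mu$.

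\subsection{Single-Sensor and Randomized Schedules}
Consider protocols that cut time into \emph{runs}, each assigned to one sensor $k$. The first $H_0$ steps of a run, or all of a shorter run, are idle. In the other steps only sensor $k$ transmits, and $V^t=\hat U_k^t$.
\begin{itemize}
\item \textit{Deterministic schedule:} The runs are the frames. Each is assigned to the sensor with the smallest $G_k^t$ at its start.
\item \textit{Randomized schedule:} In frame $j$, let $\pi^t$ be the probability vector with $\pi_k^t\propto\exp\{-\eta_j\sum_{\tau<t}\hat P_k^\tau\}$. A sensor is drawn from $\pi^t$ at the start of each frame. Within the frame, the current sensor $k$ is kept at time $t+1$ with probability $\min\{1,\pi_k^{t+1}/\pi_k^t\}$. Otherwise, it is replaced by $k'$ with probability proportional to $(\pi_{k'}^{t+1}-\pi_{k'}^t)_+$. Each frame and each replacement starts a new run. Like CD-CRC, this schedule uses a local FPR value from every sensor at every step.
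\end{itemize}

\begin{theorem}\label{th:single}
Both schedules satisfy the inequalities of Theorems~\ref{th:fnr} and~\ref{th:load}, for every outcome of the random draws. Their FPRs satisfy, respectively,
\begin{align}
F_T\le K\Po_T+\frac JT(H_0+2K)\qquad\text{and}\qquad
\mathbb E[F_T]\le\Po_T+\frac JT\big(H+2\sqrt{\ln K}\big),
\end{align}
where the expectation is over the draws, for a fixed data sequence.
\end{theorem}
\textit{Proof:} See Appendix~\ref{ap:single}.

\subsection{Converse}
Let $1\le C\le K$ and $b=1$, so that $M=C$ and $c=C/K$. A \emph{deterministic polling protocol} chooses $\A^t$ as any function of all past scores and labels, including the scores of sensors that were not polled. It then outputs any function $V^t$ of this past and of the unquantized scores $(S_k^t)_{k\in\A^t}$. We call it \emph{feasible} if
\begin{align}\label{eq:feas}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^TN^t\le\alpha,\qquad
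\limsup_{T\to\infty}\frac1T\sum_{t=1}^T|\A^t|\le C
\end{align}
on every sequence in which each score vector has a zero entry.

For $C=K$, this class contains every deterministic causal predictor that controls the FNR. For $C<K$, suppose that masks are not compressed, so that every mask other than the all-one mask costs $1$. Taking $\A^t=\{k:\lambda_k^t>0\}$ shows that the class then contains every deterministic online choice of $(\lambda_k^t,\beta_k^t,\theta^t)$ that satisfies \eqref{eq:cons}, including CD-CRC.

\begin{theorem}\label{th:conv}
Let $L\ge3$, $\gamma<1/2$, $f\in(0,1-\alpha]$, and $\nu\ge1$. For every feasible deterministic polling protocol, there is a data sequence on which
\begin{align}\label{eq:conv}
\limsup_{T\to\infty}\Po_T\le\psi_c(f)+\frac{\nu f}{K}
\qquad\text{and}\qquad
\limsup_{T\to\infty}F_T\ge f-\frac{\gamma C}{\nu\alpha}-\frac1{L-1}.
\end{align}
\end{theorem}
\textit{Proof:} See Appendix~\ref{ap:conv}.

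Define the minimax FPR $\mathcal V(p)$ as the infimum, over feasible deterministic polling protocols, of the supremum of $\limsup_TF_T$ over sequences with $\limsup_T\Po_T\le p$. The protocol is allowed to depend on $p$.

\begin{corollary}\label{cor:minimax}
For $L\ge3$, $\gamma<1/2$, and all $p\in[0,1]$,
\begin{align}\label{eq:exact}
-\frac2C-3\sqrt{\frac\gamma\alpha}-\frac1{L-1}\ \le\ \mathcal V(p)-\min\big\{1-\alpha,\Phi_{C/K}(p)\big\}\ \le\ \frac1C .
\end{align}
Moreover, with $g(p)=\min\{1-\alpha,Kp,\sqrt{Kp/C}\}$,
\begin{align}\label{eq:order}
\frac{g(p)}2-\frac{\gamma C}{\alpha}-\frac1{L-1}\ \le\ \mathcal V(p)\ \le\ 3g(p).
\end{align}
\end{corollary}
\textit{Proof:} See Appendix~\ref{ap:minimax}.

By \eqref{eq:exact}, the minimax FPR approaches $\min\{1-\alpha,\Phi_{C/K}(p)\}$, uniformly in $K$ and $p$, as $C,L\to\infty$ and $\gamma\to0$. In this limit, SD-CRC is optimal for every $p$ at which blind guessing can be beaten. For $C=K$ the limit is $\min\{1-\alpha,2\sqrt p\}$. Hence no bound of the form $\mathcal V(p)\le\mathrm{const}\cdot p$ holds uniformly in $K$, $L$, and $\gamma$, whereas randomization achieves the constant one.

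\section{Conclusions}\label{sec:concl}
Relative to the best self-calibrated sensor, the optimal deterministic FPR under FNR and communication constraints obeys the square-root law \eqref{eq:Phi}. SD-CRC attains this law while meeting both constraints at every horizon, and randomization closes the remaining gap to the best sensor.

Several questions are left open. The characterization is exact only in the limit described after Corollary~\ref{cor:minimax}. For small $C$, \eqref{eq:order} gives the minimax FPR up to a constant factor, provided that $\gamma$ and $1/L$ are small. For $C<K$, the converse concerns the polling of whole sensors, and it does not cover compression gains or interaction within a time step. Finally, the constant $H$ has not been optimized. It makes SD-CRC conservative over short horizons, and no claim is made here about empirical performance.

\appendix
\subsection{Proof of Proposition~\ref{prop:cd}}\label{ap:cd}
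(i) Let $x=\delta-\mu(1-\alpha)>0$ and $s=x/(1+x)$. The second term of \eqref{eq:old} is at least
\[
\frac{\delta}{1+\delta+\mu\alpha}=\frac{x+\mu(1-\alpha)}{(1+x)+\mu}\ge\min\{s,1-\alpha\}.
\]
The first term equals $\Ps_T(1-s)/s\ge0$, and $s+\Ps_T(1-s)/s\ge2\sqrt{\Ps_T}-\Ps_T$.

(ii) Give every sensor the score $1$ on relevant labels and $1/2$ on the others. Then $\hat\lambda_k^t=1$ and $\hat U_k^t=Y^t$ at all times, so $\Po_T=0$. By symmetry, CD-CRC has $C_k^t=C/K$ and a common local threshold $\lambda^t$.

We show by induction that $\lambda^t\le\rho\theta^t$ or $\lambda^t<-\gamma$. This holds at $t=1$. If it holds at time $t$, then $\lambda^t\le\rho(1+\mu\alpha)\le1/2$, so all local masks are all-one and $B_k^t=0$. If $\lambda^t<-\gamma$, the local threshold does not move. Otherwise, there are two cases.
\begin{itemize}
\item If $\theta^t\le1$, then $N^t=0$. Thus $\theta^t$ grows by $\mu\alpha$, and $\lambda^t$ grows by $\gamma\min\{\alpha,C/K\}=\rho\mu\alpha$.
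\item If $\theta^t>1$, then $N^t=1$. Thus $\theta^t$ falls by $\mu(1-\alpha)$, and $\lambda^t$ falls by $\gamma(1-\alpha)\ge\rho\mu(1-\alpha)$.
\end{itemize}
This completes the induction. The mask $V^t$ is therefore always constant, and $P^t=1-N^t$. Since $\theta^t$ is bounded, the average of $N^t$ tends to $\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:psi}}\label{ap:psi}
(i) The objective defining $\Phi_c$ equals $\theta+(p/c)(1/\theta-1)$ for $\theta\le1-c$, and $\theta+p/\theta$ for $\theta\ge1-c$. These expressions are convex, with stationary points $\sqrt{p/c}\ge\sqrt p$. The infimum is reached at the first point if it is at most $1-c$, at the second if it is at least $1-c$, and at $1-c$ otherwise. This gives \eqref{eq:Phi}, with the endpoints $p\in\{0,1\}$ obtained as limits.

Similarly, the objective defining $\psi_c$ equals $c[2-f-(1-\theta)-(1-f)/(1-\theta)]$ for $\theta\le1-c$, and $\theta(f-\theta)$ for $\theta\ge1-c$. These expressions are concave, with maximizers $1-\sqrt{1-f}\ge f/2$. The same three cases give \eqref{eq:psi}.

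(ii) Convexity holds because $\psi_c$ is a maximum of affine functions. On the three pieces, the derivative equals $c(1/\sqrt{1-f}-1)$, $1-c$, and $f/2$. These values equal $v_c(\vartheta_c(f))$ and agree at the junctions. The second derivatives are $c/(2(1-f)^{3/2})\le1/(2c^2)$, $0$, and $1/2$.

(iii) The left-hand side of \eqref{eq:dual} equals $r+p(1-a+a/c)/r-ap/c$, which is at least
\begin{align}\label{eq:amgm}
2\sqrt{p(1-a+a/c)}-ap/c .
\end{align}
This equals $f$ in the first case of \eqref{eq:psi} for $a=1$, and in the third case for $a=0$. In the second case, $c(1-c)^2<p<(1-c)^2$, so some $a\in[0,1]$ satisfies $p(1-a+a/c)=(1-c)^2$. Then $ap/c=1-c-p/(1-c)=2(1-c)-f$, and \eqref{eq:amgm} again equals $f$. \qed

\subsection{Proof of Theorems~\ref{th:fnr} and~\ref{th:load}}\label{ap:cons}
It suffices to prove each inequality for the average over an arbitrary initial segment of a frame $j$. This is trivial if the segment has no active step. Otherwise, let its $d\ge1$ active steps be $t_0,\dots,t_1$. Then $h_j<2j-1$, so \eqref{eq:hn} gives $h_j\ge\theta_j(h_j+d)+H$, that is,
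\begin{align}\label{eq:prepay}
\frac{d+H}{1-\theta_j}\le h_j+d .
\end{align}

\textit{FNR.} In an active step, $V_l^t=0$ implies $\sum_k\beta_k^t(1-\hat U_{k,l}^t)>1-\theta_j$. Averaging over the relevant labels yields
\begin{align}\label{eq:markovN}
(1-\theta_j)N^t\le\sum_k\beta_k^t\hat N_k^t .
\end{align}
For $t_0\le t<t_1$, rule \eqref{eq:beta} gives $\beta_k^{t+1}=\beta_k^te^{-\eta_j\hat P_k^t}/\sum_{k'}\beta_{k'}^te^{-\eta_j\hat P_{k'}^t}\ge(1-\eta_j)\beta_k^t$. Hence
\begin{align}\label{eq:move}
\sum_k(\beta_k^t-\beta_k^{t+1})_+\le\eta_j .
\end{align}
Since $\hat N_k^t-\alpha\le Q_k^{t+1}-Q_k^t$ and $0\le Q_k^t\le D$, summation by parts gives
\begin{align*}
\sum_{t=t_0}^{t_1}\sum_k\beta_k^t(\hat N_k^t-\alpha)
&\le\sum_k\beta_k^{t_1}Q_k^{t_1+1}+\sum_{t=t_0}^{t_1-1}\sum_k(\beta_k^t-\beta_k^{t+1})Q_k^{t+1}\\
&\le D\big(1+(2j-1)\eta_j\big)\le D\big(1+2\sqrt{\ln K}\big)\le\alpha H .
\end{align*}
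Idle steps have $N^t=0$. By \eqref{eq:markovN} and \eqref{eq:prepay}, the total FNR of the segment is at most $\alpha(d+H)/(1-\theta_j)\le\alpha(h_j+d)$.

\textit{Load.} By \eqref{eq:window}, each polled sensor spends at most $bd+D\le b(d+H)$ in the segment. By \eqref{eq:hn} and \eqref{eq:prepay}, $n_j(d+H)\le M(h_j+d)$. The total load is thus at most $bM(h_j+d)=C(h_j+d)$, and the number of polls is $n_jd\le M(h_j+d)$. \qed

\subsection{Proof of Lemma~\ref{lem:sched}}\label{ap:sched}
\textit{Schedule.} During a complete or partial frame $j\le J$, the counters $E_k$ of the polled sensors all grow by the same amount, which is at most $2J$, and the other counters stay fixed. A difference $E_k-E_{k'}$ can therefore increase only if $k$ is polled and $k'$ is not. In that case it was non-positive at the start of the frame. By induction, all differences are at most $2J$, and so
\begin{align}\label{eq:balance}
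\frac1K\sum_{t=1}^T|\A^t|\bar P^t=\frac1K\sum_{k'}E_{k'}^{T+1}\le E_k^{T+1}+2J\qquad\text{for every }k.
\end{align}

\textit{Weights.} Let $R_k^t=E_k^t-G_k^t$ and $\Omega^t(\eta)=\eta^{-1}\ln(\frac1K\sum_ke^{\eta R_k^t})$. In an active step of frame $j$, draw $k$ from all $K$ sensors with probability proportional to $e^{\eta_jR_k^t}$. The increment $R_k^{t+1}-R_k^t=\mathds 1\{k\in\A_j\}(\bar P^t-\hat P_k^t)$ has mean zero by \eqref{eq:beta}, and it lies in $[\bar P^t-1,\bar P^t]$.

Hoeffding's lemma \cite{cbl} states that $\ln\mathbb E[e^{\eta X}]\le\eta^2/8$ for a zero-mean $X$ confined to an interval of length one. Hence $\Omega^{t+1}(\eta_j)\le\Omega^t(\eta_j)+\eta_j/8$, which also holds in idle steps. By the power mean inequality, $\Omega^t(\eta)$ is non-decreasing in $\eta$, so lowering the learning rate between frames does not increase it. As $\Omega^1=0$,
\begin{align}\label{eq:regret}
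R_k^{T+1}\le\frac{\ln K}{\eta_J}+\Omega^{T+1}(\eta_J)\le J\sqrt{\ln K}+\sum_{j=1}^J\frac{(2j-1)\eta_j}{8}\le2J\sqrt{\ln K}.
\end{align}
Combining \eqref{eq:balance} and \eqref{eq:regret} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{th:fpr} and Corollary~\ref{cor:old}}\label{ap:fpr}
Truncate the last frame at $T$. Frame $j$ then ends at $T_j=\min\{j^2,T\}$, has length $\tau_j=T_j-T_{j-1}$, and contains $I_j=\min\{h_j,\tau_j\}$ idle steps. Write $\psi=\psi_{\uc}$ and $v_j=v_{\uc}(\theta_j)\in[0,1]$.

By \eqref{eq:theta} and Lemma~\ref{lem:psi}, we have $\psi(F_{T_{j-1}})=v_j(F_{T_{j-1}}-\theta_j)$ and
\[
\psi(F_{T_j})\le\psi(F_{T_{j-1}})+v_j(F_{T_j}-F_{T_{j-1}})+\frac{(F_{T_j}-F_{T_{j-1}})^2}{4\uc^2}.
\]
The quantity $T_j(F_{T_j}-F_{T_{j-1}})=\sum_{t=T_{j-1}+1}^{T_j}(P^t-F_{T_{j-1}})$ has absolute value at most $\tau_j$. Also $\tau_j^2/T_j\le(2j-1)^2/j^2\le4$. Multiplying the last display by $T_j$ therefore gives
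\begin{align}\label{eq:step}
T_j\psi(F_{T_j})-T_{j-1}\psi(F_{T_{j-1}})\le v_j\sum_{t=T_{j-1}+1}^{T_j}(P^t-\theta_j)+\frac1{\uc^2}.
\end{align}

In an active step, $\theta_jV_l^t\le\sum_k\beta_k^t\hat U_{k,l}^t$ for every $l$, so $\theta_jP^t\le\bar P^t$. Since $\lfloor x\rfloor\ge x\lfloor M\rfloor/(\lfloor M\rfloor+1)$ for $x\ge M$, and $n_j=K$ when $M=K$, we have $n_j/K\ge\min\{1,\uc/(1-\theta_j)\}$. It follows that $v_jP^t\le|\A^t|\bar P^t/K$ in active steps.

Idle steps have $P^t=1$. By \eqref{eq:hn}, $I_j-\theta_j\tau_j$ is at most $H+1$ for $j<J$, and at most $H+1+2J$ for $j=J$. Summing \eqref{eq:step} over $j$ and applying Lemma~\ref{lem:sched}, we obtain, for every $k$,
\begin{align}\label{eq:key}
T\psi(F_T)\le\frac1K\sum_{t=1}^T|\A^t|\bar P^t+J\Big(H+3+\frac1{\uc^2}\Big)\le G_k^{T+1}+T\epsilon_T .
\end{align}
As $G_k^{T+1}\le\sum_{t\le T}\hat P_k^t$, this gives $\psi(F_T)\le\Po_T+\epsilon_T$. Theorem~\ref{th:fpr} follows from \eqref{eq:equiv} and from $\psi_1(f)=f^2/4$.

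For the corollary, $\uc=1$. Let $\Sigma_t=\sum_{\tau\le t}P^\tau$. For $t$ in frame $j$, we have $\theta_j=F_{T_{j-1}}/2\ge(\Sigma_t-2J)/(2T)$. Moreover, $\sum_{t\le T}\Sigma_t\ge\sum_{t\le T}P^t\Sigma_t\ge\Sigma_T^2/2$. Hence
\[
\sum_jI_j\ge\sum_j\theta_j\tau_j\ge TF_T^2/4-J .
\]
Every sensor has $P_k^t=1$ in idle steps. By \eqref{eq:key} and $J\le T\epsilon_T$, it follows that, for every $k$,
\[
\sum_{t=1}^TP_k^t\ge G_k^{T+1}+\sum_jI_j\ge TF_T^2/2-2T\epsilon_T .
\]
Minimizing over $k$ proves the corollary. \qed

\subsection{Proof of Theorem~\ref{th:single}}\label{ap:single}
Consider an initial segment of a run with $d\ge1$ active steps. By \eqref{eq:window}, its total FNR is at most $\alpha d+D\le\alpha(d+H_0)$, and its load is at most $bd+D\le C(d+H_0)$. Since the segment has length $d+H_0$ and $|\A^t|\le1\le M$, all three inequalities hold.

For the deterministic schedule, $E_k^t=G_k^t$, and the argument leading to \eqref{eq:balance} applies. For every $k$, it gives $TF_T\le JH_0+\sum_{k'}G_{k'}^{T+1}\le JH_0+K(G_k^{T+1}+2J)$.

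For the randomized schedule, let $k^t$ be the sensor assigned to step $t$. The vectors $\pi^t$ are not random. Within a frame, if $k^t$ has law $\pi^t$, then a replacement occurs with probability $\sum_k(\pi_k^t-\pi_k^{t+1})_+=\sum_k(\pi_k^{t+1}-\pi_k^t)_+$. Thus $k^{t+1}=k$ with probability $\min\{\pi_k^t,\pi_k^{t+1}\}+(\pi_k^{t+1}-\pi_k^t)_+=\pi_k^{t+1}$. By induction, $k^t$ has law $\pi^t$ at all times.

As in \eqref{eq:move}, the replacement probability is at most $\eta_j$. Each frame thus has at most $1+2\sqrt{\ln K}$ runs, and at most $H$ idle steps, in expectation. Finally, $\pi^t$ coincides with \eqref{eq:beta} when all sensors are regarded as polled at all times, so the proof of \eqref{eq:regret} gives
\[
T\,\mathbb E[F_T]\le JH+\sum_{t=1}^T\sum_k\pi_k^t\hat P_k^t\le JH+T\Po_T+2J\sqrt{\ln K}.
\]
This is the second claim. \qed

\subsection{Proof of Theorem~\ref{th:conv}}\label{ap:conv}
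Let $p=\psi_c(f)$, and take $a$ from Lemma~\ref{lem:psi}(iii). Let $\kappa=\gamma/(\nu(1-\gamma))$, and let $\kappa'>0$ be a constant to be chosen at the end. We build the sequence step by step in response to the protocol. Since the protocol is deterministic, the outcome is one fixed sequence.

\textit{Step 1: Construction.} In addition to the debts $Q_k^t$ in \eqref{eq:self}, we maintain a queue $Z^t$ with $Z^1=0$. Suppose that the protocol has chosen $\A^t$. Omitting the time index on new symbols, put
\begin{align}
n=|\A^t|,\quad m=\frac nK,\quad w=\kappa\sum_{k\in\A^t}Q_k^t,\quad u=\kappa'Z^t,\quad s=w+\frac{upam}{c}.
\end{align}
Let $r$ be the largest number in $[0,1]$ with $umr\le s$. Call the step \emph{saturated} if $\sum_{\tau<t}y^\tau>f(t-1)$, with $y^\tau$ defined below.

The step is \emph{easy} if it is saturated or if $s\ge1$. In that case, set $Y^t=(1,0,\dots,0)$, set $S_k^t=Y^t$ for all $k$, and put $x=y=0$.

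Otherwise the step is \emph{hard}. The $\min\{n,\lfloor rn+\nu\rfloor\}$ polled sensors with the largest debts are called \emph{voters}. Their number lies between $rn$ and $rn+\nu$. Voters receive the scores $(1,0,1,\dots,1)$, and the other polled sensors receive $(1,0,0,\dots,0)$. This determines $V^t$. Now set
\[
Y_1^t=1,\qquad Y_2^t=0,\qquad Y_l^t=1-V_l^t\ \text{ for }l\ge3,
\]
and give each unpolled sensor the scores $S_k^t=Y^t$, which do not affect $V^t$. With $i=\sum_{l\ge3}V_l^t$, put
\[
x=\frac{L-2-i}{L-1-i},\qquad y=\frac{i}{i+1}.
\]
If $i\in\{0,L-2\}$, then $x+y=1-1/(L-1)$. Otherwise, both $x$ and $y$ are at least $1/2$. In every hard step, therefore,
\begin{align}\label{eq:xy}
x+y\ge1-\frac1{L-1}.
\end{align}

In both kinds of step, $N^t\ge x$ and $P^t\ge y$. The queue is updated as
\begin{align}
Z^{t+1}=(Z^t+z)_+,\qquad z=mry-p\Big(\frac{(1-a)x}{\alpha}+\frac{am}{c}\Big).
\end{align}
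This queue grants the sensors false positives in proportion to the misses and the polls used by the protocol. Every score vector has a zero entry, so \eqref{eq:feas} applies and gives
\begin{align}\label{eq:budgets}
\limsup_{T\to\infty}\frac1T\sum_{t\le T}x^t\le\alpha,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t\le T}m^t\le c .
\end{align}

\textit{Step 2: The self-calibrated masks equal the scores.} We show by induction that $Q_k^t<1/\gamma$ for all $k$. If this holds at time $t$, then $\hat\lambda_k^t\in(0,1]$, because $\tilde Q_k^t=0$ for $b=1$. Hence $\hat U_k^t=S_k^t$. In a hard step, $(\hat N_k^t,\hat P_k^t)$ then equals $(0,y)$ for voters and $(x,0)$ for polled non-voters. It equals $(0,0)$ in all other cases.

Thus only the debt of a polled non-voter $k$ in a hard step can grow. Counting $k$ itself, at least $\lfloor\nu\rfloor+1>\nu$ polled sensors have a debt of at least $Q_k^t$. It follows that $\kappa\nu Q_k^t\le w\le s<1$. Hence $Q_k^t<1/\gamma-1$, and $Q_k^{t+1}<1/\gamma$.

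\textit{Step 3: The benchmark is small.} We have $|z|\le\bar z:=1+p/\alpha+p/c$ and
\begin{align}\label{eq:Z}
(Z^{t+1})^2\le(Z^t)^2+\frac{2uz}{\kappa'}+\bar z^2 .
\end{align}
In hard steps $uz\le umr\le s<1$, and in easy steps $z\le0$. Therefore $\sum_{t\le T}z^t\le Z^{T+1}=O(\sqrt T)$. By \eqref{eq:budgets}, this implies $\limsup_T\frac1T\sum_{t\le T}m^tr^ty^t\le p$.

The saturation rule ensures that $\sum_{t\le T}y^t\le fT+1$. By Step~2, $\frac1K\sum_k\hat P_k^t\le(mr+\nu/K)y$. Since the minimum over sensors is at most the average, the first inequality in \eqref{eq:conv} follows.

\textit{Step 4: A one-step inequality.} Define
\begin{align}\label{eq:Lam}
\Lambda=y-f+(1-f)\Big(\frac x\alpha-1\Big)-w\Big(\frac{(1-r)x}{\alpha}-1\Big)-uz .
\end{align}
Collecting terms gives
\[
\Lambda=(1-umr)\,y+\frac{\Gamma}{\alpha}\,x-(1-s),\qquad \Gamma=1-f-w(1-r)+up(1-a).
\]
We claim that $\Lambda\ge-1/(L-1)$ in every unsaturated step. If the step is easy, then $\Lambda=s-1\ge0$.

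If the step is hard, then $0\le s<1$ and $1-umr\ge1-s$. We show that also $\Gamma\ge\alpha(1-s)$. If $r=1$ or $w=0$, then $\Gamma\ge1-f\ge\alpha$. Otherwise, $umr=s>0$ and $r\in(0,1)$. In that case $w=s(1-pa/(rc))$, and $u\ge s/r$ because $m\le1$. By \eqref{eq:dual},
\[
\Gamma\ge1-f-s+s\Big[r+\frac pr\Big(1-a+\frac{a(1-r)}c\Big)\Big]\ge(1-f)(1-s)\ge\alpha(1-s).
\]
Using \eqref{eq:xy}, we conclude that $\Lambda\ge(1-s)(x+y-1)\ge-1/(L-1)$.

\textit{Step 5: Summation.} In a hard step, the polled non-voters form at most a fraction $1-r$ of $\A^t$, and they have the smallest debts in $\A^t$. Hence $\sum_{k\in\A^t}Q_k^t\hat N_k^t\le(1-r)x\sum_{k\in\A^t}Q_k^t$, which is trivially true in easy steps as well. Moreover, $(Q_k^{t+1})^2\le(Q_k^t)^2+2Q_k^t(\hat N_k^t-\alpha)+1$, and the debts of unpolled sensors do not grow. Consequently,
\[
w\Big(\frac{(1-r)x}\alpha-1\Big)\ge\frac\kappa\alpha\sum_{k\in\A^t}Q_k^t(\hat N_k^t-\alpha)
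\ge\frac{\kappa}{2\alpha}\Big(\sum_{k=1}^K\big[(Q_k^{t+1})^2-(Q_k^t)^2\big]-n\Big).
\]
By telescoping and \eqref{eq:feas}, the time average of the left-hand side has limit inferior at least $-\kappa C/(2\alpha)$. By \eqref{eq:Z}, the time average of $uz$ is at least $-\kappa'\bar z^2/2$.

If infinitely many steps are saturated, then $\limsup_TF_T\ge f$, and the proof is complete. Otherwise, Step~4 applies to all but finitely many steps. Averaging \eqref{eq:Lam} over time, and using \eqref{eq:budgets} together with the two bounds just obtained, yields
\[
\liminf_{T\to\infty}F_T\ge\liminf_{T\to\infty}\frac1T\sum_{t\le T}y^t\ge f-\frac1{L-1}-\frac{\kappa C}{2\alpha}-\frac{\kappa'\bar z^2}{2}.
\]
Since $\gamma<1/2$, we have $\kappa C/(2\alpha)<\gamma C/(\nu\alpha)$. The constant $\bar z$ does not depend on $\kappa'$, so a sufficiently small $\kappa'$ gives the second inequality in \eqref{eq:conv}. \qed

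\subsection{Proof of Corollary~\ref{cor:minimax}}\label{ap:minimax}
Let $f_0=\min\{1-\alpha,\Phi_c(p)\}$.

\textit{Upper bounds.} SD-CRC, the deterministic single-sensor schedule, and blind guessing are all feasible. The function $\Phi_{\uc}$ is non-decreasing and right-continuous, being an infimum of increasing affine functions. Theorems~\ref{th:fpr} and~\ref{th:single} therefore give
\[
\mathcal V(p)\le\min\{1-\alpha,\ \Phi_{\uc}(p),\ Kp\}.
\]
The ratio $\varrho=\uc/c\le1$ satisfies $\varrho\ge\max\{1-1/C,1/2\}$. From $v_{\uc}\ge\varrho v_c$ we get $\varrho\,\Phi_{\uc}\le\Phi_c$. Hence $\varrho\mathcal V(p)\le f_0$, and $\mathcal V(p)\le f_0+(1-\varrho)\le f_0+1/C$. From $v_{\uc}(\theta)\ge c\theta/2$ we get $\min\{1,\Phi_{\uc}(p)\}\le2\sqrt{2p/c}$, and hence $\mathcal V(p)\le3g(p)$.

\textit{Lower bound in \eqref{eq:exact}.} Take $\nu=\max\{1,C\sqrt{\gamma/(2\alpha)}\}$ and $f=f_0-2\nu/C$. Suppose that $f>0$. By Lemma~\ref{lem:psi}, $\psi_c'(f)\ge c\,\vartheta_c(f)\ge cf/2$. Convexity and \eqref{eq:equiv} then give
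\[
\psi_c(f)+\frac{\nu f}K=\psi_c(f)+(f_0-f)\frac{cf}2\le\psi_c(f_0)\le p .
\]
By Theorem~\ref{th:conv}, $\mathcal V(p)\ge f_0-2\nu/C-\gamma C/(\nu\alpha)-1/(L-1)$. This is trivially true when $f\le0$. It remains to note that $2\nu/C+\gamma C/(\nu\alpha)\le2/C+2\sqrt{2\gamma/\alpha}$.

\textit{Lower bound in \eqref{eq:order}.} The claim is trivial for $p=0$. For $p>0$, take $\nu=1$ and $f=g(p)/2$. Since $v_c(\theta)\le c\theta/(1-\theta)$, we have $\psi_c(f)\le c(1-\sqrt{1-f})^2\le cf^2\le p/4$. Also $f/K\le p/2$. Thus $\psi_c(f)+f/K\le p$, and Theorem~\ref{th:conv} gives the claim. \qed

\end{document}
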